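# Nonlinear additive noise models under subsampling: identifiability guarantees and aliases

Claude

*Autonomous unpublished manuscript*

## Abstract

Time series are often recorded more slowly than the mechanism that generates them. Whether that mechanism can still be recovered is understood for linear models with non-Gaussian noise, but has remained open for nonlinear ones. We answer the question for autoregressions with additive Gaussian noise observed every $k$ steps, where the transition map, the noise covariance and $k$ are all unknown. Every bi-Lipschitz transition map is determined up to an affine map. Under a nonlinearity condition that holds generically, $k$ and the covariance are determined exactly, and we characterize all remaining ambiguities as symmetries of the map. Without such symmetries the whole model is identifiable, including its causal graph. We also cover saturating analytic networks that need not be invertible. The main tool is a unique factorization theorem for compositions of nonlinear maps and Gaussian noise.

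## 1 Introduction

This paper studies what a slowly sampled time series reveals about the faster process behind it. Measurements in neuroimaging, economics and climate science are taken at intervals set by the instrument, and several rounds of interaction may pass between two of them. A model fitted at the observed time scale then confuses direct and indirect effects.

A standard description of the underlying process is the additive noise model
$$X_{t+1}=f(X_t)+\varepsilon_{t+1},\qquad \varepsilon_t\overset{\text{iid}}{\sim}\mathcal N(0,\Sigma),\qquad X_t\in\mathbb R^d. \tag{1}$$
Its causal graph has an edge $i\to j$ when $f_j$ depends on $x_i$. We see only $X_0,X_k,X_{2k},\dots$ and ask whether their law determines $(f,\Sigma,k)$. Three features make this difficult.

- **The linear case fails.** If $f(x)=Ax$, the observations follow another model of the form (1), with matrix $A^k$ and no subsampling. A positive result must use nonlinearity.
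- **Most of the process is hidden.** There are $k-1$ latent layers between two observations. The observed transition density is an iterated integral with no closed form.
- **The noise cannot simply be deconvolved.** Two models could divide the same randomness differently among their steps, and the difference of their covariances may be indefinite.

**Contributions.** We prove that two bi-Lipschitz models with the same observed transitions have maps that differ by an affine transformation, whatever their covariances and rates (Theorem 1). For fully nonlinear maps, as defined below, we determine all observationally equivalent models (Theorem 3). This covers every non-affine bi-Lipschitz map in dimension one and generic ones in every dimension. No faithfulness assumption, intervention or change of environment is used.

A second contribution is to extend identifiability to chains with different layers (Theorem 2) and to non-invertible analytic networks (Theorem 4). As a consequence, the rate and the graph can be recovered from one subsampled trajectory (Corollary 1).

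## 2 Related work

Subsampled linear Gaussian models have long been known to be unidentifiable in general (Palm and Nijman, 1984). Gong et al. (2015) showed that independent non-Gaussian noise restores identifiability under further conditions. Tank et al. (2019) extended this to structural and mixed-frequency autoregressions. Both arguments rely on linearity. Nonlinearity is known to aid causal discovery in fully observed additive noise models (Hoyer et al., 2009; Peters et al., 2013). We know of no corresponding result for the mechanism of a subsampled model.

Constraint-based methods (Danks and Plis, 2013; Plis et al., 2015; Hyttinen et al., 2016) allow nonlinear mechanisms and return a class of compatible graphs. Liu et al. (2023) identify the summary graph by using later observations as proxies for hidden ones, under faithfulness and conditions on the proxies. These methods do not recover the one-step map or its noise, which are needed to predict interventions at the causal time scale. Schwank and Drton (2026) study nonparametric recovery of mechanisms in a different setting, that of diffusions observed in steady state.

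For one hidden layer and known output noise, identifiability up to affine maps follows from the exponential family argument of Khemakhem et al. (2020). This essentially covers $k=2$ with known $k$ and $\Sigma$. Kivva et al. (2022) treat Gaussian mixtures passed through a piecewise affine decoder. With several noisy nonlinear layers, the hidden state has neither form. Our factorization theorem is analogous to that of Ritt (1922) for polynomials. Our Lemma 1 adapts an idea from backward uniqueness (Agmon and Nirenberg, 1967), and Feng and Iyer (2019) prove a related $L^2$ bound for pulsed diffusions.

## 3 Identifiability under subsampling

**Definition 1** (Subsampled model). *A model is a triple $(f,\Sigma,k)$, where $f:\mathbb R^d\to\mathbb R^d$ is Lipschitz, $\Sigma$ is positive definite and $k\ge1$ is an integer. Its kernel is the law of $X_k$ given $X_0=x$ in (1), as a function of $x$.*

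**Assumption 1** (Observation process). *The data are $Y_i=X_{ik}$, $i\ge0$. None of $f$, $\Sigma$ and $k$ is known.*

The variable $Y_1$ has a positive density and the kernel is weakly continuous in $x$. Hence the law of $(Y_1,Y_2)$ determines the kernel at every $x$.

**Definition 2** (Aliases and symmetries). *Two models are aliases if they have the same kernel. A symmetry of $f$ is a pair of affine bijections $(b,b')\ne(\mathrm{id},\mathrm{id})$ with $b\circ f\circ b'=f$. An affine map with linear part $B$ is a $\Sigma$-isometry if $B\Sigma B^\top=\Sigma$.*

### 3.1 Invertible mechanisms

A bi-Lipschitz map of $\mathbb R^d$ is a bijection. Such maps are natural at a fine time scale: an Euler step $x+\Delta F(x)$ is bi-Lipschitz whenever $\Delta\,\mathrm{Lip}(F)<1$.

**Theorem 1** (Affine rigidity). *Let $(f,\Sigma,k)$ and $(g,\Sigma',l)$ be aliases, with $f$ and $g$ bi-Lipschitz.*

*(a) There is an affine bijection $b$ with $g=b\circ f$.*

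*(b) If $f$ has no symmetry and $\Sigma'$ is a scalar multiple of $\Sigma$, then $(g,\Sigma',l)=(f,\Sigma,k)$.*

Proofs are collected in Appendix A.

**Remark on interpretation.** Part (a) reduces a nonparametric ambiguity to a finite-dimensional one. Part (b) removes it when the noise is isotropic with unknown variance. The reason is a mismatch of growth rates. Gaussian noise makes the kernel an entire function of the mean of the first hidden state. Later layers change the size of an $n$-th order derivative by a factor at most exponential in $n$. A nonlinear reparameterization of the mean would require a faster than exponential change.

### 3.2 Unknown noise covariance

To separate the last noise from earlier ones, the output of $f$ should not itself look as if Gaussian noise had just been added. Throughout, $G\sim\mathcal N(0,I_d)$.

**Definition 3** (Full nonlinearity). *A map $f$ is fully nonlinear if there are no nonempty open cone $\Gamma$ and constants $c,C>0$ such that*
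$$\sup_x\big|\mathbb E\,e^{i\xi\cdot f(x+G)}\big|\le Ce^{-c|\xi|^2}\qquad\text{for all }\xi\in\Gamma. \tag{2}$$

Affine bijections satisfy (2). If $f$ is fully nonlinear, so is $b\circ f$ for every affine bijection $b$.

**Proposition 1** (Sufficient conditions).

*(a) If $d=1$, every non-affine bi-Lipschitz map is fully nonlinear.*

*(b) Let $f(x)=Ax+h(x)$, with $A$ invertible and $h$ bounded and continuous. If some level set of $h$ has an isolated point, then $f$ is fully nonlinear. It suffices that the Jacobian of $h$ be invertible at one point.*

*(c) Let $f$ be Lipschitz, let $v\in\mathbb R^d\setminus\{0\}$, and let $\varphi\ge0$ be smooth, compactly supported and not identically zero. Then $f+s\varphi v$ is fully nonlinear for all but countably many $s\in\mathbb R$.*

A *chain* $(f_j,\Sigma_j)_{j=1}^k$ is the process $Z_0=x$, $Z_j=f_j(Z_{j-1})+\varepsilon_j$, with independent $\varepsilon_j\sim\mathcal N(0,\Sigma_j)$ and $\Sigma_j\succ0$. Its kernel is the law of $Z_k$ given $x$. This is a conditional version of the deep latent Gaussian model of Rezende et al. (2014).

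**Theorem 2** (Unique factorization). *Let $(f_j,\Sigma_j)_{j=1}^k$ and $(g_j,\Sigma'_j)_{j=1}^l$ be chains whose maps are bi-Lipschitz and fully nonlinear. They have the same kernel if and only if $k=l$ and there are affine bijections $b_0,\dots,b_k$, with linear parts $B_j$ and $b_0=b_k=\mathrm{id}$, such that*
$$g_j\circ b_{j-1}=b_j\circ f_j,\qquad \Sigma'_j=B_j\Sigma_jB_j^\top,\qquad j=1,\dots,k.$$

In the next result, nonlinearity is required only of the true model.

**Theorem 3** (Classification of aliases). *Let $f$ be bi-Lipschitz and fully nonlinear, and let $g$ be bi-Lipschitz. Then $(g,\Sigma',l)$ is an alias of $(f,\Sigma,k)$ if and only if $l=k$, $\Sigma'=\Sigma$, and there are $\Sigma$-isometries $b_0,\dots,b_k$ with $b_0=b_k=\mathrm{id}$ and*
$$g\circ b_{j-1}=b_j\circ f,\qquad j=1,\dots,k.$$
*In particular, if no pair of $\Sigma$-isometries is a symmetry of $f$, then $f$, $\Sigma$, $k$ and the causal graph are identifiable among all bi-Lipschitz models.*

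### 3.3 Mechanisms that are not invertible

Call $f$ a *saturating analytic map* if $f(x)=Ax+h(x)$, where $A$ is invertible and $h$ is bounded, Lipschitz and real-analytic. Examples are tanh or sigmoid networks of any depth with an invertible linear skip connection. Such a map need not be injective.

**Theorem 4** (Saturating analytic maps). *Let $(f,\Sigma,k)$ and $(g,\Sigma',l)$ be aliases, with $f$ and $g$ saturating analytic maps. If $f$ is fully nonlinear and has no symmetry, then $(g,\Sigma',l)=(f,\Sigma,k)$.*

### 3.4 Estimation from one trajectory

Let $\Theta$ be a set of models with $\mathrm{Lip}(f)\le\rho<1$. Assume it is compact, using locally uniform convergence for $f$ and the usual topologies for $\Sigma$ and $k$. For $\theta\in\Theta$, let $\psi_\theta$ be the characteristic function of $(Y_0,Y_1)$ under the stationary law. Let $\hat\psi_n$ be its empirical version from $Y_0,\dots,Y_n$. We use the standard minimum distance estimator
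$$\hat\theta_n\in\arg\min_{\theta\in\Theta}\|\hat\psi_n-\psi_\theta\|,$$
where the norm is that of $L^2(\mathcal N(0,I_{2d}))$.

Let $s_{ij}(f)$ be the largest value of $|f_j(x)-f_j(x')|$ over $x,x'\in[-1,1]^d$ that differ only in coordinate $i$.

**Corollary 1** (Exact recovery). *Suppose the data are stationary and the true model $\theta_0\in\Theta$ has no other alias in $\Theta$. For every neighbourhood $O$ of $\theta_0$ there are $c,C>0$ with $\mathbb P(\hat\theta_n\notin O)\le Ce^{-cn}$. If each true edge has $s_{ij}\ge\tau>0$, then with probability at least $1-Ce^{-cn}$ we have $\hat k=k$, and $\{(i,j):s_{ij}(\hat f)>\tau/2\}$ is the causal graph.*

## 4 Examples

### 4.1 Tanh networks on an arbitrary graph

Let $f(x)=Ax+V\tanh(\ell(x))$, where $\ell(x)=Wx+\beta$ and $A$ is invertible. Let $\beta^\perp$ be the point of the affine subspace $\ell(\mathbb R^d)$ nearest to the origin. Assume that:

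- $V$ has no zero column and $W$ has no zero row;
- $V\operatorname{diag}(\tanh'(\beta))W$ is invertible;
- the entries of $\beta^\perp$ are nonzero and have distinct absolute values.

Then $f$ is fully nonlinear by Proposition 1(b). To see that it has no symmetry, suppose $b\circ f\circ b'=f$. The linear parts of the two sides agree, and hence so do the bounded parts. Sussmann (1992) shows that $1$ and the functions $\tanh\circ\,\ell_a$ are linearly independent whenever the affine forms $\ell_a$ are nonconstant and distinct up to sign. Our forms are distinct up to sign by the third assumption. Therefore $\ell\circ b'=S\ell$ for a signed permutation $S$.

The matrix $S$ preserves $\ell(\mathbb R^d)$, so it fixes $\beta^\perp$, which forces $S=I$. Since $W$ is injective and $f$ is onto, $b'=b=\mathrm{id}$. Theorem 4 applies.

Now fix any directed graph with all self-loops and take $A$ diagonal. Give each node its own hidden units, more of them than it has parents, reading only those parents. The three assumptions then hold for almost all weights. The first is immediate. The determinant in the second is analytic in the weights, and is nonzero for suitable weights in which each unit reads only its own node. For the third, each node's block of $W$ has a generic proper subspace as its range. So no vector $e_a$ or $e_a\pm e_{a'}$ with $a\ne a'$ lies in the range of $W$, and almost every $\beta$ works.

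Thus almost every such network is identifiable among saturating analytic models, for every $\Sigma$ and $k$.

### 4.2 A symmetric ring

Suppose $f$ commutes with the cyclic shift $R$ of the coordinates, $\Sigma=\sigma^2I$, and $d$ divides $k$. Then $R^tX_t$ follows (1) with map $R\circ f$, and equals $X_t$ at all observed times. The two graphs differ in general. So symmetries are a real obstruction, even to graph recovery.

### 4.3 A mechanism that forgets

Take $d=3$, $\Sigma=I$, $k=2$ and a nonconstant Lipschitz $h$. The maps $(0,0,h(x_1))$ and $(0,0,h(x_2))$ give the same kernel, which does not depend on $x$. Their graphs differ, and neither map is an affine function of the other. So invertibility cannot simply be dropped from Theorem 1.

## 5 Discussion

With Gaussian noise, subsampling destroys identifiability of a linear autoregression. For the nonlinear classes above, it hides at most a symmetry. We close with the limits of these results.

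- **Partly linear maps.** For a bi-Lipschitz map that is not fully nonlinear, and an arbitrary unknown covariance, we prove only Theorem 1(a). We have no geometric description of all maps satisfying (2) when $d>1$.
- **Other noise laws.** The proofs use Gaussian noise in an essential way, in both the true and the competing model.
- **Cost of estimation.** The constants in Corollary 1 come from compactness. We do not bound their dependence on $d$ and $k$, or claim that the estimator is computationally efficient.

## Appendix A: Proofs

The proofs are arranged as follows.

- Sections A.1 and A.2 prove a stability estimate and a rigidity lemma.
- Section A.3 deduces Theorems 1 to 3.
- Sections A.4 to A.6 prove Proposition 1, Theorem 4 and Corollary 1.

Positive constants $c,C$ may change from line to line and may depend on $d$ and on the models. We write $\gamma_S$ for the density of $\mathcal N(0,S)$, with $S\succ0$, and $N_S$ for convolution with $\gamma_S$. We use the following consequence of the Chebyshev expansion.

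**(P)** If a polynomial of degree at most $n$, with $n\ge1$, is bounded by $1$ on $[-1,1]^d$, then the absolute values of its coefficients sum to at most $C^n$.

### A.1 Stability

We treat two settings together.

- **Functions.** The norm is the supremum norm on bounded continuous complex functions. A *transport* is $Tu=u\circ f$, with $f$ Lipschitz and onto.
- **Densities.** The norm is that of real $L^1(\mathbb R^d)$. A *transport* $T$ is the pushforward by a bi-Lipschitz map $f$.

In both settings, transports preserve the norm and $N_S$ is a contraction. A *word* is an operator $K=T_rN_{S_r}\cdots T_1N_{S_1}$ with $r\ge1$. The identity counts as a transport.

**Lemma 1** (Stability). *For each word $K$ there are $c,C>0$ such that $\|Ku\|\ge c\|N_Iu\|^C$ whenever $\|u\|\le1$.*

*Proof.* Fix a smooth, real, even, compactly supported function $\kappa$ equal to $1$ on the unit ball. For $\lambda\ge1$, let $\Pi_\lambda$ be the Fourier multiplier $\kappa(\xi/\lambda)$. Young's inequality gives
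$$\|\nabla\Pi_\lambda u\|\le C\lambda\|u\|,\qquad \|u-\Pi_\lambda u\|\le C\lambda^{-1}\|\nabla u\|, \tag{3}$$
$$\|\Pi_\lambda u\|\le Ce^{C\lambda^2}\|N_Su\|,\qquad \|\nabla(1-\Pi_\lambda)N_Su\|\le Ce^{-c\lambda^2}\|u\|. \tag{4}$$
For (4), the relevant multipliers are $\kappa(\xi/\lambda)e^{\xi^\top S\xi/2}$ and $i\xi(1-\kappa(\xi/\lambda))e^{-\xi^\top S\xi/2}$. The $L^1$ norms of their kernels are bounded by a constant times their Sobolev $H^d$ norms.

We first claim that
$$\|\nabla v\|\le\lambda\|v\|\quad\Longrightarrow\quad\|\Pi_{C\lambda}Tv\|\ge c\|v\|. \tag{5}$$
For functions, $Tv$ has norm $\|v\|$ and Lipschitz constant at most $C\lambda\|v\|$, so (5) follows from (3).

For densities, let $\phi=\Pi_{C_1\lambda}\operatorname{sign}v$. By (3), $\int v\phi\ge\|v\|/2$ when $C_1$ is large. The function $\psi=\phi\circ f^{-1}$ is bounded by $C$ and is $C\lambda$-Lipschitz. Hence $\|\psi-\Pi_{C_2\lambda}\psi\|_\infty\le1/4$ when $C_2$ is large. Since $\int(Tv)\psi=\int v\phi$, we get $\int(\Pi_{C_2\lambda}Tv)\psi\ge\|v\|/4$. This proves (5).

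Now let $\|u\|\le1$, $v=N_Su$ and $\delta=\|v\|>0$. Take $\lambda^2=C(1+\log(1/\delta))$ with $C$ large. Splitting $v=\Pi_\lambda v+(1-\Pi_\lambda)v$ and using (3) and (4) gives $\|\nabla v\|\le C\lambda\delta$. By (5) and the first bound in (4),
$$\|N_{S'}TN_Su\|\ge ce^{-C\lambda^2}\delta\ge c\|N_Su\|^{C}. \tag{6}$$
The outer inequality is trivial when $\delta=0$.

Applying (6) successively along the word gives $\|Ku\|\ge c\|N_{S_1}u\|^C$. Finally, Gaussian convolutions commute, so (6) with $T=\mathrm{id}$ gives $\|N_{S_1}u\|\ge\|N_{S_1}N_Iu\|\ge c\|N_Iu\|^C$. ∎

### A.2 Rigidity

A word first applies a Gaussian convolution, so it acts on point masses $\delta_z$ and their derivatives. The map $z\mapsto\gamma_S(\cdot-z)$ is entire in either norm, with norm at most $Ce^{C|\operatorname{Im}z|^2}$. Thus $z\mapsto K\delta_z$ is real-analytic. Cauchy's estimate on a polydisc of radius $\sqrt{|\alpha|}$ gives
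$$\|\partial^\alpha\gamma_S\|\le C^{|\alpha|+1}\sqrt{\alpha!}. \tag{7}$$
In the same way, an $n$-th derivative along a unit vector has norm at most $C^{n+1}\sqrt{n!}$.

**Lemma 2** (Rigidity). *Let $K$ and $K'$ be words in the same setting. Let $a:\mathbb R^d\to\mathbb R^d$ and $J:\mathbb R^d\to(0,\infty)$ be continuous. If $K'\delta_y=J(y)\,K\delta_{a(y)}$ for all $y$, then $a$ is affine.*

*Proof.* **Step 1: a word loses at most an exponential factor.** For $n\ge1$, consider
$$D=\sum_{|\alpha|\le n}\frac{d_\alpha}{\sqrt{\alpha!}}(-\partial)^\alpha\delta_{z_0},\qquad |D|:=\max_\alpha|d_\alpha|,$$
with real $d_\alpha$. Note that $D((z-z_0)^\alpha)=d_\alpha\sqrt{\alpha!}$. We show that
$$C^{-n}|D|\le\|N_SD\|\le C^n|D|. \tag{8}$$

By translation, take $z_0=0$. The upper bound follows from (7). For the lower bound, the Fourier transform of $D$ is the polynomial $\sum_\alpha d_\alpha(-i\xi)^\alpha/\sqrt{\alpha!}$. On $[-\sqrt n,\sqrt n]^d$ its modulus is at most $C^n\|N_SD\|_1$. By (P),
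$$|d_\alpha|\,n^{|\alpha|/2}/\sqrt{\alpha!}\le C^n\|N_SD\|_1.$$
Since $\alpha!\le n^{|\alpha|}$, this proves (8) for densities.

For functions, write $N_SD=q\gamma_S$ with $\deg q\le n$. Applying (P) on the same cube gives $|q_\alpha|\le C^nn^{-|\alpha|/2}\|N_SD\|_\infty$. Also $\int|z^\alpha|\gamma_S\le(Cn)^{|\alpha|/2}$. Hence $\|N_SD\|_1\le C^n\|N_SD\|_\infty$, and (8) follows.

Write $K=\tilde KN_{S_1/2}$, where $\tilde K$ is again a word. If $|D|=1$, then by (8) the element $u=C_1^{-n}N_{S_1/2}D$ satisfies $\|u\|\le1$ and $\|N_Iu\|\ge C_2^{-n}$, for suitable constants. Lemma 1 for $\tilde K$, followed by rescaling, gives
$$|D|\le C^n\|KD\|. \tag{9}$$

**Step 2: $a$ and $J$ are analytic.** Fix $y_0$ and put $z_0=a(y_0)$. By (9) with $n=1$, the vector $K\delta_z$ and its $d$ first derivatives are linearly independent at $z_0$. Choose a bounded linear map $L$ into $\mathbb R^{d+1}$ that is invertible on their real span. Then $(s,z)\mapsto sLK\delta_z$ is an analytic diffeomorphism near $(J(y_0),z_0)$. By continuity, $(J(y),a(y))$ is its inverse evaluated at $LK'\delta_y$, for $y$ near $y_0$. So $J$ and $a$ are real-analytic.

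**Step 3: $a$ is affine.** Fix a unit vector $v$ and a coordinate $i$. Put
$$\phi(t)=a_i(y_0+tv)-a_i(y_0),\qquad F_j(t)=J(y_0+tv)\,\phi(t)^j\quad(j\ge0).$$
Let $D_n$ be the $n$-th derivative at $t=0$ of $J(y_0+tv)\,\delta_{a(y_0+tv)}$. It is supported at $z_0$ and has order at most $n$. Differentiating the hypothesis gives $KD_n=\partial_v^nK'\delta_y|_{y=y_0}$, which has norm at most $C^{n+1}\sqrt{n!}$. By (9), $|D_n|\le C^{n+1}\sqrt{n!}$.

Testing $D_n$ against $(z_i-z_{0,i})^j$ gives $F_j^{(n)}(0)$. This vanishes for $n<j$. For $n\ge j$,
$$\frac{|F_j^{(n)}(0)|}{n!}\le C^{n+1}\sqrt{\frac{j!}{n!}}\le\frac{C^{n+1}}{\sqrt{(n-j)!}},$$
with $C$ independent of $n$ and $j$. So each $F_j$ extends to an entire function, and
$$|F_j(t)|\le(C|t|)^j\,E(|t|),\qquad E(r)=C\sum_{m\ge0}\frac{(Cr)^m}{\sqrt{m!}}<\infty.$$

Extend $\phi=F_1/F_0$ meromorphically. The identity $F_j=F_0\phi^j$ persists. Taking $j$-th roots and letting $j\to\infty$ gives $|\phi(t)|\le C|t|$ wherever $F_0(t)\ne0$. The singularities of $\phi$ are therefore removable, and $\phi$ is linear by Liouville's theorem. Since $y_0$, $v$ and $i$ were arbitrary, $a$ is affine. ∎

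### A.3 Proofs of Theorems 1 to 3

Let $Z$ and $Z'$ be the chains $(f_j,\Sigma_j)_{j=1}^k$ and $(g_j,\Sigma'_j)_{j=1}^l$. We write $\sim$ for equality in law for every common starting point $x$. A common independent Gaussian summand can be cancelled from such an equality, because its characteristic function has no zeros. With $T_fu=u\circ f$, the operator $u\mapsto\mathbb E[u(Z_k)\mid Z_0=\cdot\,]$ is the word $T_{f_1}N_{\Sigma_1}\cdots T_{f_k}N_{\Sigma_k}$ on functions.

**Lemma 3** (Last map). *Let all maps in the two chains be bi-Lipschitz.*

*(a) If $b$ is bi-Lipschitz and $b(Z_k)\sim Z'_l$, then $b$ is affine.*

*(b) Suppose $Z_k\sim Z'_l$ and $\Sigma_k=\Sigma'_l$. Then either $k=l=1$ and $f_1=g_1$, or else $k,l>1$, the map $b=g_l^{-1}\circ f_k$ is affine, and $b(Z_{k-1})\sim Z'_{l-1}$.*

*Proof.* (a) The transition densities are $p(x,z)=(K\delta_z)(x)$ and $p'(x,z)=(K'\delta_z)(x)$, where $K,K'$ are the words just described. They are positive and continuous. For each $x$, a change of variables gives $p(x,z)=|\det Db(z)|\,p'(x,b(z))$ for almost every $z$.

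The positive continuous function $J(z)=p(0,z)/p'(0,b(z))$ therefore equals $|\det Db|$ almost everywhere. By continuity, $K\delta_z=J(z)K'\delta_{b(z)}$ for every $z$. Apply Lemma 2.

(b) Cancelling the last noise gives $f_k(Z_{k-1})\sim g_l(Z'_{l-1})$. The left side is a point mass if $k=1$ and has a density otherwise, and likewise on the right. This gives the two cases. In the second, apply (a). ∎

**Lemma 4** (Last noise). *Let all maps in the two chains be Lipschitz and onto. If $Z_k\sim Z'_l$ and both $f_k$ and $g_l$ are fully nonlinear, then $\Sigma_k=\Sigma'_l$.*

*Proof.* Let $K$ and $K'$ be the operators on functions of the first $k-1$ and $l-1$ steps. Put $q(\xi)=\xi^\top(\Sigma'_l-\Sigma_k)\xi$. Equality of characteristic functions reads
$$Ke^{i\xi\cdot f_k}=e^{-q(\xi)/2}\,K'e^{i\xi\cdot g_l}.$$
If $q$ is positive somewhere, then $\|Ke^{i\xi\cdot f_k}\|_\infty\le e^{-c|\xi|^2}$ on an open cone. For $k=1$ this is impossible, since $K$ is the identity. For $k>1$, Lemma 1 gives $\|N_Ie^{i\xi\cdot f_k}\|_\infty\le Ce^{-c|\xi|^2}$ on that cone. This is (2), a contradiction. So $q\le0$, and exchanging the chains gives $q\ge0$. ∎

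**Proof of Theorem 1.** (a) Let $T$ be the pushforward by $f$. The density of $X_k$ given $X_0=x$ is $K\delta_{f(x)}$, where $K=(N_\Sigma T)^{k-1}N_\Sigma$ is a word on densities. The other model gives $K'\delta_{g(x)}$. Hence $K'\delta_y=K\delta_{f(g^{-1}(y))}$ for all $y$. By Lemma 2, the bijection $f\circ g^{-1}$ is affine.

(b) Affine bijections have symmetries, so $f$ is not affine. By (a), neither is $g=b\circ f$. Write $\Sigma'=s\Sigma$, and let $Z,Z'$ be the chains of the two models.

Suppose $s>1$. Cancelling $\mathcal N(0,\Sigma)$ shows that $f(Z_{k-1})$ has the law of the output of a chain with last covariance $(s-1)\Sigma$. That law has a density, so $k>1$. Lemma 3(a) then makes $f$ affine, a contradiction. The case $s<1$ is symmetric, so $s=1$.

By Lemma 3(b), $f=g\circ b'$ for an affine bijection $b'$. Thus $f=b\circ f\circ b'$, which forces $b=\mathrm{id}$ and $g=f$.

Finally, one step of (1) acts injectively on probability measures. If $k\ne l$, cancelling $\min(k,l)$ steps would equate a point mass with a law that has a density. So $k=l$. ∎

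**Proof of Theorem 2.** If the maps $b_j$ exist, then $(b_j(Z_j))_j$ is a copy of the second chain with the same endpoints as $Z$. So the kernels agree.

For the converse, we use induction on $k$. Lemma 4 gives $\Sigma_k=\Sigma'_l$, so Lemma 3(b) applies. In its first case we are done. In its second, $g_l\circ b=f_k$ for an affine bijection $b$ with linear part $B$, and $Z_{k-1}\sim b^{-1}(Z'_{l-1})$.

The variable $b^{-1}(Z'_{l-1})$ is the output of the second chain shortened to $l-1$ steps, with its last step replaced by
$$\big(b^{-1}\circ g_{l-1},\;B^{-1}\Sigma'_{l-1}B^{-\top}\big).$$
All its maps are bi-Lipschitz and fully nonlinear. The induction hypothesis gives $k=l$ and maps $b_0,\dots,b_{k-2}$. Setting $b_{k-1}=b$ and $b_k=\mathrm{id}$ gives all the stated relations. ∎

**Proof of Theorem 3.** If the models are aliases, Theorem 1(a) shows that $g$ is fully nonlinear. Theorem 2 then gives $l=k$, the maps $b_j$, and $\Sigma'=B_j\Sigma B_j^\top$ for $1\le j\le k$. Taking $j=k$ gives $\Sigma'=\Sigma$, so each $b_j$ is a $\Sigma$-isometry. The converse follows by considering $b_j(X_j)$, as above.

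The relations for $j=1$ and $j=k$ give $g=b_1\circ f$ and $b_1\circ f\circ b_{k-1}=f$. This proves the last assertion. ∎

### A.4 Proof of Proposition 1

**(a)** Suppose (2) holds. By complex conjugation it holds for all $\xi\in\mathbb R$. By Fourier inversion, the density $p_x$ of $f(x+G)$ extends to an entire function with $|p_x(\zeta)|\le Ce^{C|\zeta|^2}$, uniformly in $x$. With $F=f^{-1}$, on the real line we have
$$p_x=p_0\,e^{xF-x^2/2}. \tag{10}$$

The function $H=e^{1/2}p_1/p_0$ is meromorphic, and $p_0H^j=e^{j^2/2}p_j$ is entire for every $j\in\mathbb Z$. So $H$ has no zeros or poles. A suitable logarithm of $H$ extends $F$ to an entire function, and (10) holds on $\mathbb C$ for every real $x$.

Taking $x=\operatorname{Re}F(\zeta)$ gives
$$\tfrac12(\operatorname{Re}F(\zeta))^2\le C+C|\zeta|^2-\log|p_0(\zeta)|.$$
Average over the circle of radius $r$ about a point where $p_0\ne0$. Since $\log|p_0|$ is subharmonic, the mean of $(\operatorname{Re}F)^2$ is $O(r^2)$. By Parseval's identity, all Taylor coefficients of $F$ of degree at least two vanish. So $f$ is affine.

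**(b)** Suppose (2) holds on $\Gamma$. Take an open cone $\Gamma'$ whose closure, apart from $0$, lies in $\Gamma$. Put $U=f(G)$ and
$$\Phi(\xi,x)=\mathbb E\,e^{i\xi\cdot U+x\cdot G}.$$
This function is entire. For real arguments it equals $e^{|x|^2/2}\,\mathbb Ee^{i\xi\cdot f(x+G)}$.

Let $\xi\in\Gamma'$ be large. On the polydisc of radius $2$ about $(\xi,0)$ we have $|\Phi|\le C$, and at its real points $|\Phi|\le Ce^{-c|\xi|^2}$. The two-constants theorem, applied one variable at a time, gives $|\Phi|\le Ce^{-c|\xi|^2}$ on the polydisc of radius $1$, with a smaller $c$. By Cauchy's estimate,
$$\big|\mathbb E[e^{i\xi\cdot U}U^\alpha G^{\alpha'}]\big|\le C\,\alpha!\,\alpha'!\,e^{-c|\xi|^2}.$$

Fix a cube containing the range of $h$, and note that $h(G)=U-AG$. By (P), every polynomial $q$ of degree at most $n$ that is bounded by $2$ on this cube satisfies
$$\big|\mathbb E[e^{i\xi\cdot U}q(h(G))]\big|\le C^nn!\,e^{-c|\xi|^2}. \tag{11}$$

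Let $z_0$ be isolated in its level set. Choose $r>0$ so that $h\ne h(z_0)$ on the shell $r\le|A(z-z_0)|\le4r$. Choose $\eta\in(0,r/2)$ below the minimum of $|h-h(z_0)|$ on that shell. Let $0\le\chi\le1$ be a bump of Gevrey class $3/2$, positive at $h(z_0)$ and supported within distance $\eta$ of it.

Truncating the Chebyshev series of $\chi$ at degree $n$ gives uniform error at most $Ce^{-cn^{2/3}}$ on the cube. Use (11) with $n=\lceil|\xi|^{3/2}\rceil$. The finite measure $\mu(dy)=\mathbb E[\chi(h(G));\,U\in dy]$ then has characteristic function satisfying
$$|\hat\mu(\xi)|\le Ce^{-c|\xi|}\qquad(\xi\in\Gamma'). \tag{12}$$

We finish with a Holmgren-type argument (compare Hörmander, 1990, Section 8.5). By the choice of $\eta$, we have $\mu=\mu_0+\mu_1$. Here $\mu_0$ is a nonzero positive measure supported within distance $3r/2$ of $f(z_0)$, and $\mu_1$ is supported at distance at least $7r/2$.

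For $t\ge1$, let $\omega_t$ be the indicator of the ball of radius $5r/2$ about $f(z_0)$, convolved with $\gamma_{I/t}$. Then $\omega_t\mu-\mu_0$ has total variation at most $Ce^{-ct}$, and $|\hat\omega_t(\xi)|\le Ce^{-|\xi|^2/(2t)}$.

Fix a nonzero $w\in\Gamma'$. The transform of $\omega_t\mu$ at $tw$ is a constant times $\int\hat\omega_t(\xi)\hat\mu(tw-\xi)\,d\xi$. For small $c_0$, the part $|\xi|\le c_0t$ is exponentially small by (12). The rest is exponentially small by the bound on $\hat\omega_t$. Hence $|\hat\mu_0(tw)|\le Ce^{-c|t|}$, for negative $t$ by conjugation.

The image of $\mu_0$ under $y\mapsto w\cdot y$ thus has a real-analytic density with compact support. It must vanish, which contradicts $\mu_0\ne0$.

**(c)** Write $f_s=f+s\varphi v$. If $f_s$ satisfies (2), there is $w\in\mathbb Q^d$ with $w\cdot v\ne0$ such that $w\cdot f_s(G)$ has a real-analytic density.

Suppose the same $w$ serves for $s\ne s'$. The two laws agree outside a bounded interval, because $\varphi$ has compact support. By analyticity they agree everywhere. But their means differ by $(s-s')(w\cdot v)\,\mathbb E\varphi(G)\ne0$. So each rational $w$ serves for at most one $s$. ∎

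### A.5 Proof of Theorem 4

A saturating analytic map $f(x)=Ax+h(x)$ is proper, and it is onto by Brouwer's fixed point theorem. Let $p_r(m,z)$ be the density at $z$ of $X_r$ in (1) when $X_1\sim\mathcal N(m,\Sigma)$. Let $\bar p_r$ be the same density with $h=0$. It is Gaussian with mean $A^{r-1}m$ and covariance $S_r=\sum_{j=0}^{r-1}A^j\Sigma(A^j)^\top$. Primes denote the corresponding objects for $g$.

**Lemma 5** (Distant endpoints). *With gradients taken in $(m,z)$,*
$$|\nabla\log p_r-\nabla\log\bar p_r|\le C\sqrt{1+|m|+|z|}.$$

*Proof.* For $r=1$ the densities coincide. Otherwise let $\zeta=(z_1,\dots,z_{r-1})$ and $z_r=z$. Up to a constant factor, $p_r=\int e^{-\mathcal E}d\zeta$, where
$$\mathcal E=\tfrac12|\Sigma^{-1/2}(z_1-m)|^2+\tfrac12\sum_{j=2}^r|\Sigma^{-1/2}(z_j-f(z_{j-1}))|^2.$$
Let $\bar{\mathcal E}$ be this expression with $h=0$, and put $R=1+|m|+|z|$. The function $\bar{\mathcal E}$ is a strictly convex quadratic in $\zeta$. Its minimizer $\bar\zeta$ satisfies $|\bar\zeta|\le CR$.

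Since $h$ is bounded, $|\mathcal E-\bar{\mathcal E}|\le C(R+|\zeta-\bar\zeta|)$. The probability density in $\zeta$ proportional to $e^{-\mathcal E}$ is therefore at most $e^{CR-c|\zeta-\bar\zeta|^2}$. Under it, $\mathbb E|\zeta-\bar\zeta|\le C\sqrt R$.

Now $\nabla\log p_r=-\mathbb E\nabla\mathcal E$ and $\nabla\log\bar p_r=-\nabla\bar{\mathcal E}|_{\zeta=\bar\zeta}$. The claim follows because $\nabla(\mathcal E-\bar{\mathcal E})$ is bounded and $\nabla\bar{\mathcal E}$ is linear. ∎

**The first map.** We have $p_k(f(x),y)=p'_l(g(x),y)$ for all $x,y$. For fixed $x,u$ and $R\to\infty$, Lemma 5 gives
$$\frac1R\log\frac{p_k(f(x),Ru)}{p_k(f(0),Ru)}\longrightarrow u^\top S_k^{-1}A^{k-1}\big(f(x)-f(0)\big).$$
The analogous formula holds for $g$, and all the matrices are invertible. Hence $g=b\circ f$ for an affine bijection $b$.

**The last noise.** It follows that $g$ is fully nonlinear, and Lemma 4 gives $\Sigma'=\Sigma$. Cancelling this noise yields $f(X_{k-1})\sim g(X'_{l-1})$. The left side is a point mass if $k=1$ and has full support otherwise, and likewise on the right. So either $k=l=1$ and $f=g$, or $k,l>1$, which we now assume.

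**The last map.** Start both processes at $Ru$, and put $M=(A^{k-1})^\top S_{k-1}^{-1}$. By Lemma 5, uniformly for $z$ in compact sets,
$$\log p_{k-1}(f(Ru),z)=c_R+R\,u\cdot Mz+O(\sqrt R),$$
where $c_R$ does not depend on $z$. For an open ball $O$, the set $f^{-1}(O)$ is open, bounded and nonempty. Therefore
$$R^{-1}\big[\log\mathbb P(f(X_{k-1})\in O)-c_R\big]\longrightarrow\sup_{z\in f^{-1}(O)}u\cdot Mz.$$

The same holds for $g$, with the same probabilities. So $(c'_R-c_R)/R$ has a limit $\vartheta(u)$, which does not depend on $O$. Shrinking $O$ to a point and using properness gives, for all $u$ and $y$,
$$\max_{f(z)=y}u\cdot Mz-\max_{g(z')=y}u\cdot M'z'=\vartheta(u).$$

Both maxima are Borel in $(u,y)$ and convex in $u$. By Fubini's theorem, there is a $u$ at which both are differentiable in $u$ for almost every $y$. Their gradients are $Mz(y)$ and $M'z'(y)$, where $z(y)$ and $z'(y)$ are the maximizers. Thus $z'(y)=b'(z(y))$ for almost every $y$, where
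$$b'(z)=M'^{-1}\big(Mz-\nabla\vartheta(u)\big).$$

The image under $f$ of the closed set $\{g\circ b'=f\}$ therefore has full measure. Since $f$ is Lipschitz, this set has positive measure. By analyticity it is all of $\mathbb R^d$. Hence $b\circ f\circ b'=f$. As $f$ has no symmetry, $b=\mathrm{id}$ and $g=f$.

**The rate.** By Lemma 5, $R^{-2}\log p_k(f(0),Ru)\to-\tfrac12u^\top S_k^{-1}u$. Hence $S_k=S_l$. Since $S_r$ is strictly increasing in $r$, we have $k=l$. ∎

### A.6 Proof of Corollary 1

Drive the stationary processes of two models in $\Theta$ by the same standard Gaussian sequence. Contraction gives
$$(1-\rho)\,\mathbb E|X_0-X'_0|\le\mathbb E|f(X_0)-g(X_0)|+C\|\Sigma^{1/2}-\Sigma'^{1/2}\|.$$
By dominated convergence, $\theta\mapsto\psi_\theta$ is continuous. If $\psi_\theta=\psi_{\theta_0}$, then $\theta$ is an alias of $\theta_0$, so $\theta=\theta_0$. By compactness, there is $\eta>0$ with $\|\psi_\theta-\psi_{\theta_0}\|\ge3\eta$ for all $\theta\in\Theta\setminus O$. Thus $\hat\theta_n\in O$ whenever $\|\hat\psi_n-\psi_{\theta_0}\|\le\eta$.

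Contraction and Young's inequality show that the path $(X_t)$ is a $C$-Lipschitz function of the driving sequence in the $\ell^2$ distance. Hence $\hat\psi_n(\xi)$ is $C|\xi|/\sqrt n$-Lipschitz, and $\|\hat\psi_n-\psi_{\theta_0}\|$ is $C/\sqrt n$-Lipschitz. The Gaussian Poincaré inequality gives $\mathbb E\|\hat\psi_n-\psi_{\theta_0}\|^2\le C/n$. Gaussian concentration then gives
$$\mathbb P\big(\|\hat\psi_n-\psi_{\theta_0}\|>\eta\big)\le Ce^{-cn}.$$

For the last claim, each $s_{ij}$ is continuous and vanishes on non-edges. Take $O$ to be the set of models that have the true rate and whose values $s_{ij}$ all differ from the true ones by less than $\tau/2$. ∎
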